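# The Price of Random Access for Elastic and Inelastic Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much utility slotted Aloha with optimized persistent probabilities can lose against optimal scheduling. Stations are backlogged, may be left silent, and have arbitrary non-negative, non-decreasing utilities, including sigmoidal and step functions. In a single cell, the worst-case ratio is $e$ for concave utilities, and we prove that it is exactly $3$ for arbitrary utilities. Over collision networks of interference degree $\rho$, the worst-case ratio lies between $e\rho$ and $\min\{3\rho,\,e\rho+2\sqrt{\rho}+3\}$. We also compare the random access optimum with the optimum for the concave envelopes of the utilities. Their ratio is at most $20$ in every collision network. If each utility saturates at a fraction $\tau$ of the link capacity, the worst ratio over all networks with product-form success probabilities, which include Rayleigh fading networks, is $1+(1+o(1))/\ln(1/\tau)$ as $\tau\to0$. Consequently, in every product-form network, the worst-case losses for elastic and inelastic traffic agree within a constant factor, and their ratio tends to one as the loss grows.**

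***Index Terms*—Wireless random access, scheduling, network utility maximization, non-convex optimization, elastic and inelastic traffic, admission control.**

## I. INTRODUCTION

A medium access control protocol can either tell the stations when to transmit or let them contend. Contention needs much less coordination, and a designer has to know what this simplicity costs. For throughput in a single cell, the answer is classical: slotted Aloha retains a fraction $1/e$ of what scheduling delivers [1].

This answer says little about real-time applications. An *elastic* source has a concave utility, so dividing its rate by $e$ divides its utility by at most $e$. An *inelastic* source may lose its entire utility. Cheung *et al.* [2] brought such sources into the network utility maximization (NUM) framework for random access [3]. They gave a dual algorithm that is optimal when the link capacities are large enough. For other capacities, they gave upper and lower bounds with no guarantee on the distance between them. An exact enumeration algorithm followed in [4]. These works ask how to find the best persistent probabilities in one cell. We ask how good the best persistent probabilities are, in one cell and in general networks.

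The existing theory does not settle this. Efficiency guarantees for distributed protocols, such as [5] and [6], scale down all rates, which gives nothing for a step utility. Bounds that compare a non-concave objective with its concave envelope [7], [8] grow with the number of coupling constraints, and random access has one non-convex constraint per station. The asymptotic optimality result in [9] concerns wired networks. To our knowledge, no earlier work bounds the loss of Aloha against scheduling for arbitrary utilities.

Our approach is to serve fewer stations at their full rates. Under the assumptions of Section II, we prove the following.

1. In a collision network of interference degree $\rho$, every schedulable set of demands splits into $3\rho$ groups, each of which Aloha can serve in full. This number of groups is optimal for $\rho\le3$, and the optimal number is $(e+o(1))\rho$ as $\rho\to\infty$. In one cell, Aloha always attains one third of the scheduled utility, and this is tight (Theorems 1–3).
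2. In every collision network, whatever its size or degree, replacing the utilities by their concave envelopes raises the Aloha optimum by a factor of at most $20$. For small demands, we find the sharp asymptotic value of this factor over all product-form networks (Theorems 4 and 5).
3. In every product-form network, the price of random access for inelastic traffic is within a constant factor of the price for elastic traffic. The two are asymptotically equal when they are large (Theorem 6).

Several tools come from earlier work. The grouping step is the local search of Lovász [10], and similar potential functions are used for multi-channel Aloha in [11]. Feasibility under Aloha has the same form as the hypothesis of the Lovász local lemma, and our Lemmas 1 and 2 refine its familiar linear criteria [12]. Lemma 4 extends to general utilities an observation of Halldórsson and Tonoyan [13] for linear ones: heavily interfered links cannot carry much of the optimum, since otherwise all probabilities should be lowered. Our rounding is in the spirit of randomized rounding with alterations [14].

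Section II gives the model. Section III compares random access with scheduling in collision networks. Section IV compares inelastic with elastic traffic in general networks. Section V evaluates the bounds, and Section VI concludes.

## II. SYSTEM MODEL

A set $\mathcal N=\{1,\dots,N\}$ of backlogged stations shares a slotted channel. In each slot, station $i$ transmits independently with a fixed persistent probability $p_i$. We measure its rate as a fraction of its link capacity, so unequal capacities are absorbed into the utilities. The rate has the *product form*

$$x_i(\mathbf p)=p_i\prod_{j\ne i}(1-w_{ij}p_j),\tag{1}$$

where $w_{ij}\in[0,1]$ and $w_{ii}=0$. By a *network* we mean any such matrix $(w_{ij})$. Three cases are of particular interest.

- In a *single cell*, $w_{ij}=1$ for all $i\neq j$. This is the model of [2].
- In a *collision network*, $w_{ij}\in\{0,1\}$. The matrix need not be symmetric.
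- Under independent *Rayleigh fading*, $w_{ij}=\beta_iP_{ij}/(P_{ii}+\beta_iP_{ij})$, where $P_{ij}$ is the mean power of station $j$ at receiver $i$ and $\beta_i$ is the decoding threshold (see, e.g., [13]). Noise only rescales the link capacity.

A scheduler may choose the set $\mathcal T$ of transmitting stations in each slot. A vector $\mathbf y\ge\mathbf 0$ is *schedulable* if some random set $\mathcal T$ satisfies $\mathbb E[x_i(\mathbf 1_{\mathcal T})]\ge y_i$ for all $i$. Let $\mathcal S$ be the set of schedulable vectors.

Each station has a non-decreasing, right-continuous utility $U_i:[0,1]\to[0,\infty)$. This covers the concave and sigmoidal functions of [2]. It also covers the *step at $y$*, which equals $1$ for $x\ge y$ and $0$ otherwise. We impose no hard minimum rates, since these can make Aloha infeasible where scheduling is feasible. A minimum useful rate is expressed through $U_i$. The optimal values under Aloha and under scheduling are

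$$A(\mathbf U)=\max_{\mathbf p\in[0,1]^N}\sum_iU_i(x_i(\mathbf p)),\qquad S(\mathbf U)=\max_{\mathbf y\in\mathcal S}\sum_iU_i(y_i).\tag{2}$$

The *inelastic price* $\pi_I$ of a network is the smallest constant such that $S(\mathbf U)\le\pi_IA(\mathbf U)$ for all utilities, including every mixture of the two traffic types. The *elastic price* $\pi_E$ is defined in the same way with concave utilities only. Clearly, $1\le\pi_E\le\pi_I\le N$.

## III. RANDOM ACCESS VERSUS SCHEDULING IN COLLISION NETWORKS

### A. Conflict Graph

In a collision network, stations $i$ and $j$ are *neighbors* if $w_{ij}=1$ or $w_{ji}=1$. The *interference degree* $\rho$ is the largest number of pairwise non-adjacent neighbors of one station [5], with $\rho=1$ if there are no edges. For demands $\mathbf y$ and a set $\mathcal G\subseteq\mathcal N$, let $M_i(\mathcal G)$ be the total demand of the neighbors of $i$ in $\mathcal G$.

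The stations that succeed in a slot form an independent set. Either this set contains $i$ and no neighbor of $i$, or it omits $i$ and contains at most $\rho$ neighbors of $i$. Taking expectations gives

$$M_i(\mathcal N)\le\rho(1-y_i),\qquad\forall\,i\in\mathcal N,\ \mathbf y\in\mathcal S.\tag{3}$$

We call $\mathcal G$ *supportable* if some $\mathbf p$ that vanishes outside $\mathcal G$ gives $x_i(\mathbf p)\ge y_i$ for all $i\in\mathcal G$. Since utilities are non-negative, every supportable set satisfies

$$\sum_{i\in\mathcal G}U_i(y_i)\le A(\mathbf U).\tag{4}$$

### B. Two Conditions for Supportability

The first condition is the key to the constant $3$. It has no slack for two neighbors with demands $1/4$.

*Lemma 1:* If $y_i+3M_i(\mathcal G)\le1$ for all $i\in\mathcal G$, then $\mathcal G$ is supportable.

*Proof:* Let $\lambda=\ln16=2.7725\ldots$, so that $2.7<\lambda<25/9$. Define

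$$a(y)=\begin{cases}\lambda y,&0\le y\le\frac14,\\[2pt] \ln2+\frac{11}{3}\left(y-\frac14\right),&y>\frac14.\end{cases}$$

For $i\in\mathcal G$, set

$$p_i=\begin{cases}1-e^{-a(y_i)},&y_i\le\frac13,\\ 1,&y_i>\frac13.\end{cases}\tag{5}$$

The function $a$ is increasing and convex with $a(0)=0$, so it is superadditive. Every neighbor $j\in\mathcal G$ of a station $i\in\mathcal G$ has $y_j\le M_i(\mathcal G)\le1/3$, and hence $1-p_j=e^{-a(y_j)}$. Writing $y=y_i$, we obtain

$$x_i\ge p_i\,e^{-a(M_i(\mathcal G))}\ge p_i\,e^{-a((1-y)/3)}.\tag{6}$$

There is nothing to prove if $y=0$. Three cases remain.

*Case I:* $y=\frac14-u$ with $0\le u<\frac14$. The exponential in (6) equals $\frac12e^{-11u/9}$. The function

$$g(y)=\frac{1-e^{-\lambda y}}{y}=\int_0^\lambda e^{-sy}\,ds$$

is log-convex, with $g(\frac14)=2$ and $(\ln g)'(\frac14)=\lambda-4$. Thus $g(y)\ge2e^{(4-\lambda)u}$, and $x_i/y\ge e^{(25/9-\lambda)u}\ge1$.

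*Case II:* $y=\frac14+v$ with $0<v\le\frac1{12}$. Put $z=11v/3\le11/36$. Then (6) gives $4x_i\ge(2-e^{-z})e^{\lambda v/3}$. We have

$$2-e^{-z}\ge1+z\left(1-\frac z2\right)\ge1+\frac{671}{216}v\ge1+3.1v$$

and $e^{\lambda v/3}\ge1+0.9v$. Hence $4x_i\ge1+4v=4y$.

*Case III:* $y>\frac13$. Here (6) gives $x_i\ge e^{-\lambda(1-y)/3}\ge1-\lambda(1-y)/3\ge y$. ∎

The second condition is stronger when the demands are small.

*Lemma 2:* If $y_i/2+M_i(\mathcal G)\le1/e$ for all $i\in\mathcal G$, then $\mathcal G$ is supportable.

*Proof:* Take $p_i=1-\exp(-ey_i)$ on $\mathcal G$. Then

$$x_i\ge\big(1-\exp(-ey_i)\big)\exp\!\left(\frac{ey_i}{2}-1\right)=\frac2e\sinh\frac{ey_i}{2}\ge y_i.\qquad∎$$

### C. Grouping Algorithm

Algorithm 1 lets each station move to a group in which its neighbors have less demand. A station needs to know only the demands and groups of its neighbors. Stations with zero demand stay silent and can be added to any group afterwards.

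---

**Algorithm 1** Splitting a schedulable vector into $K$ groups.

1. **Input:** $\mathbf y\in\mathcal S$ and $K$.
2. Place each station with $y_i>0$ in any of the groups $\mathcal G_1,\dots,\mathcal G_K$.
3. **while** there are $k$, $l$ and $i\in\mathcal G_k$ with $M_i(\mathcal G_l)<M_i(\mathcal G_k)$
4. &emsp;Move $i$ from $\mathcal G_k$ to $\mathcal G_l$.
5. **end while**
6. **Output:** $\mathcal G_1,\dots,\mathcal G_K$.

---

*Lemma 3:* Algorithm 1 terminates, and its output satisfies $M_i(\mathcal G_k)\le\rho(1-y_i)/K$ for all $k$ and all $i\in\mathcal G_k$.

*Proof:* Let $\Phi$ be the sum of $y_iy_j$ over the unordered pairs of neighbors that share a group. A move lowers $\Phi$ by $y_i(M_i(\mathcal G_k)-M_i(\mathcal G_l))>0$, so no partition recurs. At termination, $M_i(\mathcal G_k)$ is the smallest of $K$ numbers with sum $M_i(\mathcal N)$. Now apply (3). ∎

By (3), $\Phi\le\rho N/8$. So if all demands are multiples of $1/Q$, there are at most $\rho NQ^2/8$ moves.

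*Theorem 1:* In a collision network of interference degree at most $\rho$, for every $\mathbf y\in\mathcal S$, the stations can be partitioned into $3\rho$ supportable groups. Consequently, $\pi_I\le3\rho$.

*Proof:* With $K=3\rho$, Lemma 3 gives the hypothesis of Lemma 1 for every group. Apply this to a vector $\mathbf y$ that attains $S(\mathbf U)$, and sum (4) over the groups. ∎

The groups and the probabilities (5) depend on the utilities only through $\mathbf y$. On one channel, we admit the most valuable group. On $3\rho$ orthogonal copies of the channel, all stations are served in full, each on one fixed channel.

### D. Tightness

*Theorem 2:* A single cell with $N\ge3$ stations has $\pi_I=3$. Ratios arbitrarily close to $3$ occur for three stations with the sigmoidal utilities of [2].

*Proof:* Theorem 1 with $\rho=1$ gives the upper bound. For the lower bound, give three stations the utility $U(x)=x^b/(0.3^b+x^b)$, and give any others zero utility. Any two stations satisfy

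$$x_ix_j\le p_i(1-p_i)\,p_j(1-p_j)\le1/16,$$

so at most one rate exceeds $1/4$. As $b\to\infty$, we get $A(\mathbf U)\le1+2U(1/4)\to1$, whereas $S(\mathbf U)\ge3U(1/3)\to3$. ∎

Let $\Pi_E(\rho)$ and $\Pi_I(\rho)$ be the suprema of $\pi_E$ and $\pi_I$ over collision networks of interference degree at most $\rho$. Let $K(\rho)$ be the least number of supportable groups that suffices for every schedulable vector in these networks.

*Theorem 3:* For every $\rho\ge1$,

$$e\rho=\Pi_E(\rho)\le\Pi_I(\rho)\le\min\{3\rho,\ e\rho+2\sqrt\rho+3\}\tag{7}$$

and $\lceil e\rho\rceil\le K(\rho)\le3\rho$. In particular, $K(\rho)=3\rho$ for $\rho\le3$. Moreover, $K(\rho)=(e+o(1))\rho$ as $\rho\to\infty$.

*Proof:* *1) Elastic upper bound.* This is the standard rate-scaling argument. By (3), for $\mathbf y\in\mathcal S$ the demands $\mathbf y/(e\rho)$ satisfy Lemma 2 with $\mathcal G=\mathcal N$. For a concave utility, $U_i(y_i/(e\rho))\ge U_i(y_i)/(e\rho)$. Thus $\Pi_E(\rho)\le e\rho$.

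*2) Lower bounds.* Take $k$ classes of $\rho$ stations, with $w_{ij}=1$ exactly when $i$ and $j$ are in different classes. The interference degree is $\rho$, and the demands $y_i=1/k$ are schedulable. For $U_i(x)=\min\{x,1/k\}$, we have $S(\mathbf U)=\rho$.

Fix $\mathbf p$, and let $P=\sum_jp_j$ and $\epsilon=k^{-1/3}$. Call a class *loud* if it contains a station with $p_i>\epsilon$. A station outside the loud classes has $x_i\le(1-\epsilon)^{-\rho}p_ie^{-P}$. Such stations contribute at most $(1-\epsilon)^{-\rho}/e$ in total. If there are $b\geq1$ loud classes, they contribute at most

$$\rho b\min\{1/k,\ (1-\epsilon)^{b-1}\}\le\rho\max\left\{\frac{\sqrt k+1}{k},\ ke^{-k^{1/6}}\right\},$$

where we distinguished whether or not $b\le\sqrt k+1$. Hence $A(\mathbf U)\le1/e+o(1)$ as $k\to\infty$, and $\Pi_E(\rho)\ge e\rho$. By (4), $\rho\le K(\rho)A(\mathbf U)$, so also $K(\rho)\ge e\rho$.

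*3) Inelastic upper bound.* The bound $3\rho$ is Theorem 1. For the other bound, fix $s>0$ and put $t=s+e/2$. Call a station *small* if $y_i\le1/t$, and *large* otherwise. Run Algorithm 1 on the small stations with $K=\lceil e\rho+\rho/s\rceil$. Since $e(e/2-1)<1$,

$$K\ge e\rho\,\frac{t-1}{t-e/2}.$$

Therefore $y/2+\rho(1-y)/K\le1/e$ holds at $y=1/t$. It also holds at $y=0$, and so it holds in between. By Lemmas 2 and 3, all $K$ groups are supportable.

The schedule provides a random independent set that contains each large station with probability at least $1/t$. Independent sets are supportable, so (4) bounds the total utility of the large stations by $tA(\mathbf U)$. Thus $\pi_I\le K+t$. Taking $s=\sqrt\rho$ proves (7).

*4) Asymptotic number of groups.* Keep $s$ fixed. The large stations induce a graph whose cliques have fewer than $t$ vertices. By (3), its maximum degree is $\Delta\le\rho t$. Molloy [15, Theorem 2] proved that, for $r\ge4$, a graph with no $r$-clique and with large maximum degree $\Delta$ has chromatic number at most $200r\Delta\ln\ln\Delta/\ln\Delta$. We use this if $\Delta>\sqrt\rho$, and greedy coloring otherwise. In both cases, the large stations split into $o(\rho)$ independent sets. Hence $\limsup_{\rho\to\infty} K(\rho)/\rho\le e+1/s$, and $s$ is arbitrary. ∎

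For $\rho=1$, the networks in part 2 are single cells. The worst-case prices in a cell are therefore exactly $e$ for elastic traffic and $3$ for inelastic traffic.

## IV. INELASTIC VERSUS ELASTIC TRAFFIC IN GENERAL NETWORKS

We now allow any matrix $(w_{ij})$, with no assumption of symmetry or bounded degree.

### A. Concave Envelopes

Let $\hat U_i$ be the least concave majorant of $U_i$ on $[0,1]$. It is non-negative, non-decreasing and continuous. For a given $\mathbf p$, write $x_i=x_i(\mathbf p)$ and define

$$F(\mathbf p)=\sum_i\hat U_i(x_i),\qquad d_i=\hat U_i(x_i)-U_i(x_i),\qquad L_i=-\sum_j\ln(1-w_{ij}p_j).$$

We call $d_i$ the *deficit* and $L_i$ the *load* of station $i$. Note that $x_i=p_ie^{-L_i}$ and $\sum_jw_{ij}p_j\le L_i$.

Since $U_i$ is upper semicontinuous, there are $y_i^-\le x_i\le y_i^+$ and $q_i\in[0,1]$ such that

$$x_i=(1-q_i)y_i^-+q_iy_i^+,\qquad\hat U_i(x_i)=(1-q_i)U_i(y_i^-)+q_iU_i(y_i^+).\tag{8}$$

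Let $\mathcal D=\{i:d_i>0\}$. For $i\in\mathcal D$, we have $y_i^-<x_i<y_i^+$, and so $L_i<\infty$. Let $\sigma_i$ be the slope of the chord of $U_i$ from $y_i^-$ to $y_i^+$. From $U_i(x_i)\ge U_i(y_i^-)$, we get

$$d_i\le\sigma_i(x_i-y_i^-)\le\sigma_ix_i,\qquad d_i\le q_iU_i(y_i^+).\tag{9}$$

Individual loads can be very large, which obstructs rounding. The next lemma shows that stations with large loads carry little deficit.

*Lemma 4:* If $F((1-h)\mathbf p)\le F(\mathbf p)$ for all $h\in[0,1]$, then

$$\sum_{i\in\mathcal D}d_iL_i\le F(\mathbf p).\tag{10}$$

*Proof:* Concavity of the logarithm gives

$$-\ln(1-(1-h)u)\le-(1-h)\ln(1-u),\qquad0\le u<1.\tag{11}$$

For $i\in\mathcal D$, it follows that

$$x_i((1-h)\mathbf p)\ge(1-h)x_ie^{hL_i}\ge(1-h)x_i(1+hL_i).$$

For small $h>0$, the point $x_i(1+hL_i)$ is below $y_i^+$. The function $\hat U_i$ is concave and non-negative, and it lies above the chord, which passes through $(x_i,\hat U_i(x_i))$. With (9), we obtain

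$$\hat U_i\big(x_i((1-h)\mathbf p)\big)\ge(1-h)\,\hat U_i\big(x_i(1+hL_i)\big)\ge(1-h)\big(\hat U_i(x_i)+hd_iL_i\big).$$

For $i\notin\mathcal D$, the new rate is at least $(1-h)x_i$, so the left side is at least $(1-h)\hat U_i(x_i)$. Summing over all stations gives

$$F(\mathbf p)\ge(1-h)\Big(F(\mathbf p)+h\sum_{i\in\mathcal D}d_iL_i\Big).$$

Rearrange, divide by $h$, and let $h\to0$. ∎

We say that the utilities *saturate at $\tau$* if each is constant on $[\tau,1]$. Let $\Gamma(\tau)$ be the smallest constant such that

$$A(\mathbf U)\le A(\hat{\mathbf U})\le\Gamma(\tau)A(\mathbf U)$$

for all networks and all utilities that saturate at $\tau$.

### B. Constant-Factor Bounds

*Theorem 4:* We have $\Gamma(1/2)\le18$. In a collision network, $A(\hat{\mathbf U})\le20A(\mathbf U)$ for all utilities, whether or not they saturate.

*Proof:* Suppose first that the utilities saturate at $1/2$. Let $\mathbf p$ maximize $F$, and write $F=F(\mathbf p)$ and $D=\sum_id_i$. Using $\mathbf p$ itself shows that $A(\mathbf U)\ge F-D$.

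We construct a second, random, vector $\mathbf p'$. For $i\in\mathcal D$, let $r_i=\min\{y_i^+,1/2\}$, so that $U_i(r_i)=U_i(y_i^+)$. Admit each $i\in\mathcal D$ independently with probability $q_i/8$, and give it $p_i'=2r_i$. All other stations are silent. By (8), $\mathbb E[p_j']\le x_j/4\le p_j/4$. Markov's inequality gives

$$\Pr\Big[\sum_jw_{ij}p_j'>\tfrac12\Big]\le\frac{L_i}{2}.$$

This event is independent of the admission of $i$. If it does not occur and $i$ is admitted, then $x_i(\mathbf p')\ge2r_i(1-\sum_jw_{ij}p_j')\ge r_i$. By (9) and (10),

$$A(\mathbf U)\ge\frac18\sum_{i\in\mathcal D}d_i\max\Big\{0,\,1-\frac{L_i}2\Big\}\ge\frac18\Big(D-\frac F2\Big).$$

Hence $F=(F-D)+D\le9A(\mathbf U)+F/2$, which proves the first claim.

For the second claim, let $V_i(x)=U_i(\min\{x,1/2\})$. Then $U_i(x)\le V_i(x)+2xU_i(1)$, and so $\hat U_i(x)\le\hat V_i(x)+2xU_i(1)$. In a collision network, $\sum_ix_i(\mathbf p)U_i(1)$ is the expected sum of $U_i(1)$ over the stations that succeed in a slot. These stations form an independent set and can all be given rate $1$, so the sum is at most $A(\mathbf U)$. Therefore

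$$A(\hat{\mathbf U})\le18A(\mathbf V)+2A(\mathbf U)\le20A(\mathbf U).\qquad∎$$

Outside collision networks, some saturation is necessary. If $w_{ij}=\epsilon>0$ for all $i\ne j$ and every utility is the step at $1$, then $A(\mathbf U)=1$, while $A(\hat{\mathbf U})\to N$ as $\epsilon\to0$.

### C. Small Demands: Matching Upper and Lower Bounds

As the demands shrink, the gap vanishes uniformly over all networks. In the worst case, it does so only logarithmically.

*Theorem 5:* Let $\ell=\ln(1/\tau)$. As $\tau\to0$,

$$\Gamma(\tau)=1+\frac1\ell+O\!\left(\frac{\ln\ell}{\ell^2}\right).\tag{12}$$

The lower bound already holds for step utilities in collision networks with one-way interference.

*Proof:* *1) Upper bound.* We show that if $0<\delta\le1/5$, $\Lambda\ge4$ and $\tau e^\Lambda\le\delta^3$, then

$$A(\mathbf U)\ge(1-5\delta)(1-1/\Lambda)\,A(\hat{\mathbf U}).\tag{13}$$

Taking $\delta=\ell^{-2}$ and $\Lambda=\ell-6\ln\ell$ then gives the upper bound in (12).

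Let $\mathbf p$ maximize $F$. Call station $i$ *congested* if $L_i>\Lambda$. The stations choose $\mathbf p'$ independently, as follows.

- A congested station uses $p_i'=(1-2\delta)p_i$.
- Any other station draws a target $Y_i$, equal to $\min\{y_i^+,\tau\}$ with probability $q_i$ and to $\min\{y_i^-,\tau\}$ otherwise. Independently, it is admitted with probability $1-4\delta$. It uses $p_i'=Y_ie^{\delta+(1-\delta)L_i}$ if admitted, and $p_i'=0$ if not.

By (8) and saturation, $\mathbb E[Y_i]\le x_i$ and $\mathbb E[U_i(Y_i)]=\hat U_i(x_i)$. A non-congested station $j$ therefore satisfies

$$p_j'\le\tau e^\Lambda\le\delta^3,\qquad\mathbb E[p_j']\le(1-4\delta)e^\delta p_j.$$

Fix a station $i$ with $L_i<\infty$. Its new load is $L_i'=\sum_jZ_j$, where $Z_j=-\ln(1-w_{ij}p_j')$. If $j$ is not congested, then $Z_j\le w_{ij}p_j'/(1-\delta)\le\delta^3/(1-\delta)$. Using $e^\delta\le1/(1-\delta)$, we get

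$$\mathbb E[Z_j]\le\frac{1-4\delta}{(1-\delta)^2}\,w_{ij}p_j\le(1-2\delta)\,w_{ij}p_j.$$

If $j$ is congested, then $Z_j$ is deterministic, and (11) gives $Z_j\le-(1-2\delta)\ln(1-w_{ij}p_j)$. It follows that

$$\mathbb E[L_i']\le(1-2\delta)L_i,\qquad\operatorname{Var}[L_i']\le\frac{\delta^3}{1-\delta}(1-2\delta)L_i\le\delta^3L_i.$$

By Chebyshev's inequality,

$$\Pr\big[L_i'>\delta+(1-\delta)L_i\big]\le\frac{\delta^3L_i}{\delta^2(1+L_i)^2}\le\frac\delta4.\tag{14}$$

The event in (14) is independent of the choices of station $i$. Suppose that it does not occur. If $i$ is not congested and is admitted, then $x_i(\mathbf p')\ge Y_i$. If $i$ is congested, then

$$x_i(\mathbf p')\ge(1-2\delta)e^{\delta(L_i-1)}x_i\ge(1-2\delta)e^{3\delta}x_i\ge x_i.$$

The last step holds because $\ln(1-2\delta)+3\delta$ is concave and is non-negative at $\delta=0$ and $\delta=1/5$. Finally, a station with $L_i=\infty$ has $x_i=0$, so it always receives at least $U_i(x_i)$.

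The expected total utility under $\mathbf p'$ is thus at least

$$(1-4\delta)\Big(1-\frac\delta4\Big)\Big(F(\mathbf p)-\sum_{i\text{ congested}}d_i\Big).$$

By Lemma 4, the last sum is at most $F(\mathbf p)/\Lambda$. This proves (13).

*2) Lower bound.* Let $m=\lceil(\ln\ell)/\tau\rceil$ and $n=m+\lceil\ell/\tau\rceil$. We use two kinds of stations.

- There are $n$ *strong* stations. They suffer no interference, and each has the step at $\tau$ as its utility.
- There are $m$ *weak* stations. Every strong station interferes with each of them, and they interfere with nobody. Weak station $b\in\{1,\dots,m\}$ has the step at $(1-\tau)^{n-b}$.

All utilities saturate at $\tau$, since $(1-\tau)^{n-m}\le e^{-\ell}=\tau$.

Suppose that exactly $n-k$ strong stations are satisfied. Then every weak station has rate at most $(1-\tau)^{n-k}$, so only those with $b\le k$ can be satisfied. Hence $A(\mathbf U)\le n$.

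The envelope of the step at $y$ is $\min\{1,x/y\}$. Giving probability $\tau$ to the strong stations and $1$ to the weak ones shows that

$$A(\hat{\mathbf U})\ge n+\sum_{b=1}^m(1-\tau)^b\ge n+\frac{(1-\tau)(1-1/\ell)}{\tau}.$$

Since $n\tau\le\ell+\ln\ell+2\tau$, we conclude that

$$\Gamma(\tau)\ge1+\frac{(1-\tau)(1-1/\ell)}{\ell+\ln\ell+2\tau},$$

which is the lower bound in (12). ∎

The roundings in Theorems 4 and 5 use optimality only through Lemma 4. Any vector $\mathbf p$ satisfies the hypothesis of that lemma once it is replaced by its best multiple $h\mathbf p$, $h\in[0,1]$, and this does not lower $F$. The same guarantees therefore hold, in expectation, relative to the output of any algorithm for concave utilities.

### D. The Two Prices of an Arbitrary Network

*Theorem 6:* For every network and every $0<\tau\le1/2$,

$$\pi_E\le\pi_I\le\Gamma(\tau)\,\pi_E+8(1+1/\tau).\tag{15}$$

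In particular, $\pi_I\le18\pi_E+24$. Moreover, uniformly over all networks,

$$\pi_I\le\left(1+\frac{1+o(1)}{\ln\pi_E}\right)\pi_E\qquad\text{as }\pi_E\to\infty.\tag{16}$$

*Proof:* Let $\mathbf y$ attain $S(\mathbf U)$, and let $V_i(x)=U_i(\min\{x,\tau\})$. The stations with small rates satisfy

$$\sum_{i:\,y_i\le\tau}U_i(y_i)\le S(\hat{\mathbf V})\le\pi_EA(\hat{\mathbf V})\le\pi_E\,\Gamma(\tau)A(\mathbf U).\tag{17}$$

For the other stations, let $\mathcal T$ be a random set that schedules $\mathbf y$. Form $\mathcal T'$ by keeping each member of $\mathcal T$ independently with probability $1/4$.

Fix $i$ with $y_i>\tau$. The variable $x_i(\mathbf 1_{\mathcal T})$ lies in $[0,1]$ and has mean at least $y_i$. Hence

$$\Pr\big[x_i(\mathbf 1_{\mathcal T})\ge y_i^2\big]\ge\frac{y_i}{1+y_i}\ge\frac{\tau}{1+\tau}.$$

Condition on such a set $\mathcal T$. Then $i\in\mathcal T$, and its load is at most $2\ln(1/y_i)$. Its load under $\mathcal T'$ has mean at most $\frac12\ln(1/y_i)$. By Markov's inequality, this load is at most $\ln(1/y_i)$ with probability at least $1/2$. (If $y_i=1$, the load is zero.) Independently, $i$ is kept with probability $1/4$.

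Thus the persistent probabilities $\mathbf 1_{\mathcal T'}$ give station $i$ rate at least $y_i$ with probability at least $\tau/(8(1+\tau))$. Taking expectations,

$$\sum_{i:\,y_i>\tau}U_i(y_i)\le8(1+1/\tau)A(\mathbf U).$$

Adding (17) proves (15). The remaining claims follow from Theorem 4 with $\tau=1/2$ and from Theorem 5 with $\tau=(\ln\pi_E)^2/\pi_E$. ∎

## V. PERFORMANCE EVALUATION

All values in this section come from closed-form expressions. First, consider a cell in which each of $N$ stations has the step at $1/N$ as its utility. Scheduling satisfies all of them. The product of any $m$ Aloha rates is at most $\prod p_i(1-p_i)^{m-1}$, taken over those $m$ stations. So Aloha can satisfy $m$ stations exactly when $\frac1m(1-\frac1m)^{m-1}\ge\frac1N$. Table I shows that the ratio $3$ of Theorem 2 is attained at $N=3,6,9$ and $12$. The ratio tends to $e$ as $N$ grows.

**TABLE I.** A symmetric cell with inelastic traffic.

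| Stations $N$ | 3 | 4 | 6 | 9 | 12 | 15 | 20 | 100 |
|---|---|---|---|---|---|---|---|---|
| Satisfied by Aloha | 1 | 2 | 2 | 3 | 4 | 6 | 7 | 37 |
| $S/A$ | 3 | 2 | 3 | 3 | 3 | 2.5 | 2.86 | 2.70 |

Table II evaluates Theorems 2 and 3. Each row gives the worst case over all collision networks of that interference degree, and names a common model that belongs to the class. For every $\rho$, the upper bound on $\Pi_I(\rho)$ is within a factor $3/e<1.104$ of the lower bound.

**TABLE II.** Worst-case prices and numbers of groups.

| $\rho$ | Class includes | $\Pi_E(\rho)$ | $\Pi_I(\rho)$ | $K(\rho)$ |
|---|---|---|---|---|
| 1 | single cells | $e\approx2.72$ | $3$ | 3 |
| 2 | node-exclusive interference | $2e\approx5.44$ | between $2e$ and $6$ | 6 |
| 5 | unit disk conflict graphs | $5e\approx13.59$ | between $5e$ and $15$ | 14 or 15 |

## VI. CONCLUSIONS

We showed that the classical efficiency guarantee of slotted Aloha extends to inelastic traffic when stations may be refused admission. In one cell, the constant changes from $e$ to exactly $3$. Over collision networks of interference degree $\rho$, the worst-case price is at most $3\rho$ and is asymptotic to $e\rho$. In every product-form network, the inelastic and elastic prices agree within a constant factor. For utilities that saturate at a small rate $\tau$, the worst relative gap to the concave envelopes is asymptotic to $1/\ln(1/\tau)$.

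Our results compare optimal values and convert given solutions. They do not compute an optimal schedule, a task that contains the maximum-weight independent set problem. The exact value of $\Pi_I(\rho)$ for $\rho\ge2$ remains open, as do the best constants in Theorem 4.
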